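# When Every Target Is a Learner: The Regret of Target-UCB Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-UCB is a bandit algorithm that is optimistic about an action only if an observed target has played it more often than the learner. Experiments show that it performs well when all agents of a network run it and use their neighbours as targets, although none of them shares a reward or explores unprompted. We ask what the regret of this closed system is, and which networks are best and worst. A network of $n$ agents may abandon the optimal action, at an expected cost of $Te^{-\Theta(n)}$ per agent. Apart from this term, the regret is sub-logarithmic on every connected graph. Long loops are asymptotically the worst networks. With $A$ actions and exploration constant $C$, their regret is $(A-1+o(1))\sqrt{C\ln T/2}$, whatever the gaps. Cliques have regret $(\ln T)^{1/(p+1)+o(1)}$ for an explicit $p>3$. They are not optimal: the best possible exponent is $1/(p+2)$, and a ring of small cliques attains it. Finally, discounting the target by any fixed factor gives bounded regret on every connected network with a large enough multiple of $\ln T$ agents.

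## 1. Introduction

In observational learning, an agent sees what others do but not what they earn. Durand et al. (2018) introduced Target-UCB for this setting (see also Lupu et al., 2019). It scales the exploration bonus of UCB (Auer et al., 2002) according to how far the learner's play count lags behind that of a target. For two actions, they prove an $\mathcal O(\ln T)$ regret bound, assuming that the target plays the optimal action often enough. They also simulate loops, chains, cliques and random graphs in which every agent runs Target-UCB on the average of its neighbours, and find much lower regret than that of a lone UCB agent. Their theorem does not explain this, since the quality of each target now depends on the learners themselves.

Other analyses of bandits with several agents rely on a resource that is absent here. Cooperative algorithms exchange rewards or estimates (Kolla et al., 2018; Martínez-Rubio et al., 2019) or recommendations (Sankararaman et al., 2019), and their agents explore deliberately. A free rider can obtain bounded regret from actions alone, provided that it watches a self-reliant agent who pays for the exploration (Jung et al., 2020). Myopic social learners do not explore, but they see each other's rewards (Bala and Goyal, 1998; Banihashem et al., 2023). We know of no regret bound for a network made entirely of Target-UCB agents.

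This work gives such bounds, for any number of actions and with no assumption on the quality of the targets. For large enough networks, the regret per agent is as follows.

| Network | Regret |
|---|---|
| Loop or chain (worst possible) | $(A-1+o(1))\sqrt{C\ln T/2}$ |
| Bounded degree | $\Theta(\sqrt{\ln T})$ |
| Clique or dense graph | $(\ln T)^{1/(p+1)+o(1)}$ |
| Ring of small cliques (best possible) | $(\ln T)^{1/(p+2)+o(1)}$ |
| Any network, discounted target | $\mathcal O(1)$ |

The proofs borrow three ideas. Bala and Goyal (1998) observed that a large population contains agents who are never discouraged from the best action. Audibert et al. (2009) and Fan and Glynn (2021) showed that UCB algorithms have polynomial regret tails, and our $p$ is the analogue of the tail exponent of Fan and Glynn. In a network, this tail exponent turns out to govern the *expected* regret. The factor $1/2$ under the square root comes from the argument bounding the contagion threshold of any graph by $1/2$ (Morris, 2000), which we apply to play counts instead of binary choices.

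## 2. Problem setting

There are $A\ge2$ actions, with Bernoulli rewards of means $1>\mu_1>\dots>\mu_A>0$ and gaps $\Delta_a:=\mu_1-\mu_a$. A *network* $G$ is a connected, simple, undirected graph on $n\ge2$ agents. Agent $i$ has degree $d_i$, and for a function $f$ on the agents we write
$$Pf(i):=\frac1{d_i}\sum_{j\sim i}f(j).$$

On each episode, all agents act simultaneously and receive independent rewards. Each sees its own reward and the actions of its neighbours. Let $N^i_{a,t}$ be the number of plays of $a$ by agent $i$ before episode $t$, and let $m^i_{a,t}$ be their average reward. The regret of agent $i$ and the average regret of the network are
$$R_i(T):=\sum_a\Delta_aN^i_{a,T+1},\qquad \bar R_G(T):=\frac{\sum_i d_i\,\mathbb E[R_i(T)]}{\sum_i d_i}.$$

The bandit problem is fixed and $T\to\infty$. The network may vary with $T$. All constants and $o(1)$ terms are uniform over the networks and agents covered by a statement.

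## 3. Algorithm

Fix $C>3/2$. Every agent plays each action once. It then plays an action maximizing the Target-UCB index
$$U^i_{a,t}:=m^i_{a,t}+\sqrt{C\ln t\left(\frac1{N^i_{a,t}}-\frac1{\tilde N^i_{a,t}}\right)_+},\qquad \tilde N^i_{a,t}:=\frac1{d_i}\sum_{j\sim i}N^j_{a,t},\tag{1}$$
with ties broken by any fixed rule. This is the system simulated in Section 5.3 of Durand et al. (2018). Throughout, $L:=C\ln T$.

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. For $0<\theta<\mu<1$ and $a\geq 2$, define
$$\kappa(\theta,\mu):=C\inf_{0\le x<\theta}\frac{\mathrm{kl}(x,\mu)}{(\theta-x)^2},\qquad p_a:=\sum_{b<a}\kappa(\mu_a,\mu_b),\qquad p:=p_2,\qquad\bar p:=\max_{a\ge 2} p_a .$$
Pinsker's inequality gives $\kappa\ge2C>3$. The function $\kappa$ is continuous in $\theta$. Indeed, for $\theta\le\theta_0<\mu$ we have $\sqrt{C/\kappa}=\sup_{0\le x\le\theta_0}(\theta-x)_+/\sqrt{\mathrm{kl}(x,\mu)}$, which is Lipschitz in $\theta$.

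### 3.1 Intuition

With probability about $k^{-p}$, poor early rewards lead an agent to play action 2 at least $k$ times of its own accord. Its neighbours cannot tell this from informed behaviour. An agent whose count $N$ lags behind its target by a small amount $x$ has a squared bonus of about $Lx/N^2$. It therefore copies the target when $x\gtrsim\Delta_a^2N^2/L$.

On a loop, counts are integers, so every positive lag is at least $1/2$. One agent's mistakes then travel along the loop without fading, until all counts satisfy $\Delta_aN\approx\sqrt{L/2}$. This is why the gap cancels from the regret.

On a large clique whose typical count is $k$, the unlucky agents lift the average by about $k^{1-p}$. Copying stops when this is of order $k^2/L$, that is, at $k\approx L^{1/(p+1)}$.

A clique of only $\nu$ agents typically contains no mistake longer than $\nu^{1/p}$. If it has few outside links, it also ignores outside mistakes once $1/\nu\lesssim k^2/L$. Balancing the two gives $k\approx L^{1/(p+2)}$.

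### 3.2 Regret bounds

**Theorem 1** *There is a constant $\rho>0$, depending only on the means, such that for every network $G$ and every agent $i$:*

*(i)* $\ \bar R_G(T)\le(A-1+o(1))\sqrt{C\ln T/2}+Te^{-\rho n}$;

*(ii)* $\ \mathbb E[R_i(T)]\le(A-1+o(1))\sqrt{C\ln T}+Te^{-\rho n}$;

*(iii)* $\ \mathbb E[R_i(T)]\ge\max\left\{(\ln T)^{1/(p+2)-o(1)},\ \Delta_2(T-1)\big((1-\mu_1)\mu_2\big)^n\right\}$.

By (iii), every fixed network eventually has linear expected regret, with a slope exponentially small in $n$. We call a network **large** if $n\ge\rho^{-1}\ln T$, so that $Te^{-\rho n}\le1$. Theorems 4 and 7 below show that both ends of the range in Theorem 1 are attained.

**Corollary 2** *As $T\to\infty$,*
$$\sup_{G\text{ large}}\bar R_G(T)=(A-1+o(1))\sqrt{\frac{C\ln T}{2}},\qquad \inf_G\bar R_G(T)=(\ln T)^{1/(p+2)+o(1)}.$$

### 3.3 Proof outline

Complete proofs are in Appendices A and B. The upper bounds separate an agent's own mistakes from those that it copies. We draw all rewards in advance and write $\hat\mu^i_a(s)$ for the average of the first $s$ rewards of agent $i$ on action $a$.

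**Definition 3** *Fix $\theta\in(\mu_2,\mu_1)$ and $\delta\in(0,\theta-\mu_2)$. Let $X_i$ be the least integer $x>A$, or $\infty$ if there is none, such that*
$$U^i_{1,u}\ge\theta\ \text{ for all }u\ge x\qquad\text{and}\qquad\hat\mu^i_a(s)\le\mu_a+\delta\ \text{ for all }a\ge2,\ s\ge x.$$
*A play of $a\ge2$ by agent $i$ on episode $t$ is* spontaneous *if $N^i_{a,t}<X_i$, and* copied *otherwise.*

Let $g_a:=\theta-\mu_a-\delta>0$. At a copied play on an episode $t\le T$ we have $t>X_i$. Hence $U^i_{a,t}\ge U^i_{1,t}\ge\theta$, while $m^i_{a,t}\le\mu_a+\delta$. The bonus in Eq. 1 is thus at least $g_a$, which implies
$$\tilde N^i_{a,t}-N^i_{a,t}\ \ge\ g_a^2\,(N^i_{a,t})^2/L\ >0.\tag{2}$$

We first bound the moments of $X_i$ uniformly over networks, outside an event of probability at most $e^{-\rho n}$. Deterministic arguments based on Eq. 2 then limit how far mistakes spread. For the lower bounds, we show that at a typical late episode the counts are almost superharmonic. A random walk then carries the high counts of rare unlucky agents back to any given agent.

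## 4. Target networks

### 4.1 Loops and chains

**Theorem 4** *Fix $D\ge2$ and $\varepsilon>0$. If all degrees are at most $D$ and $n\ge(\ln T)^{\bar p/2+\varepsilon}$, then every agent has*
$$\mathbb E[R_i(T)]\ge(A-1-o(1))\sqrt{C\ln T/D}.$$

Such networks are large, since $\bar p>3$. Their regret is therefore $\Theta(\sqrt{\ln T})$, and the case $D=2$ matches Theorem 1(i). With the value $C=2$ used by Durand et al. (2018), each sub-optimal action costs $(1+o(1))\sqrt{\ln T}$ on a long loop.

**Remark 5** Every large network also satisfies $\mathbb E[R_i(T)]=\mathcal O(n^{1/q})$ for each $q\in[1,p)$ (Appendix A.3). For two actions, the exponent $\bar p/2$ in the size condition therefore cannot be lowered. It also follows that adding agents can hurt everybody. A loop of $\lceil\rho^{-1}\ln T\rceil$ agents has regret at most $(\ln T)^{1/p+o(1)}$, whereas a long loop has regret of order $\sqrt{\ln T}$.

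### 4.2 Cliques and dense graphs

**Theorem 6** *Fix $\beta>0$. If $G$ is large and all degrees are at least $\beta n$, then every agent has*
$$\mathbb E[R_i(T)]=(\ln T)^{1/(p+1)+o(1)}.$$

This covers cliques. With probability tending to one, it also covers Erdős–Rényi graphs with edge probability $1/2$.

### 4.3 Rings of cliques

A *ring of $\nu$-cliques* consists of at least three disjoint cliques of size $\nu$, arranged in a cycle. Consecutive cliques are joined by a single edge, and these edges have no common endpoints.

**Theorem 7** *If $G$ is a large ring of $\nu$-cliques with $\nu=\lceil(\ln T)^{p/(p+2)}\rceil$, then every agent has*
$$\mathbb E[R_i(T)]=(\ln T)^{1/(p+2)+o(1)}.$$

On its own, each clique would have regret $T^{1-o(1)}$ by Theorem 1(iii). The connecting edges transmit the optimal action, whose count grows linearly, but transmit very few sub-optimal plays.

### 4.4 Discounted average of neighbours

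The growth of the regret on large networks is caused by agents trying to match their targets in full. A small change removes it.

**Theorem 8** *Fix $\lambda\in(0,1)$ and replace $\tilde N^i_{a,t}$ by $\lambda\tilde N^i_{a,t}$ in the index. There is a constant $K$ such that, for every network, every agent and every $T$,*
$$\mathbb E[R_i(T)]\le K+Te^{-\rho n}.$$

**Remark 9** Bounded regret per agent requires $n=\Omega(\ln T)$ even if all rewards are shared, by a standard change of measure (Appendix B.4). Discounted Target-UCB needs only this order of population, on any connected graph, with no knowledge of $n$ or $T$.

## 5. Conclusion and future work

Mutual observation sustains enough exploration for a logarithmically large network to learn. The remaining regret comes from copying rare unlucky agents, and the graph determines how far their mistakes travel.

These results are asymptotic. For $\mu=(0.6,0.4)$ and $C=2$ we have $p\approx11.2$, so the exponents for loops, cliques and rings of cliques are $0.5$, about $0.082$ and about $0.076$. We would not expect short simulations to separate the last two. We have not determined the exponent for Barabási–Albert graphs, nor whether the extra factor $\sqrt2$ in Theorem 1(ii) is needed for individual agents.

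## Appendix A. Regret upper-bounds

### A.1 Spontaneous plays

In this subsection the target is $\tilde N_{a,t}=\lambda PN_{a,t}$ for a fixed $\lambda\in(0,1]$. Definition 3 and Eq. 2 apply unchanged.

A random walk with positive drift stays non-negative forever with positive probability. Hence, for every $\epsilon>0$,
$$\mathbb P\big(\forall s:\hat\mu^i_a(s)\ge\mu_a-\epsilon\big)>0\quad\text{and}\quad\mathbb P\big(\forall s:\hat\mu^i_a(s)\le\mu_a+\epsilon\big)>0.\tag{3}$$

Call agent $i$ *lucky* if $\hat\mu^i_1(s)\ge\mu_1-\Delta_2/3$ and $\hat\mu^i_a(s)\le\mu_2+\Delta_2/3$ for all $s\geq 1$ and $a\ge2$. By Eq. 3, agents are lucky independently with some probability $\rho>0$. This is the constant of Theorem 1.

A lucky agent plays $a\ge2$ on an episode $t>A$ only if $N^i_{a,t}\le9C\ln t/\Delta_2^2$. So there is a constant $t_0$ such that, whatever its target does,
$$N^i_{1,t}\ge t/2\quad\text{for all }t\ge t_0.\tag{4}$$

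Let $\Lambda$ be the event that some agent is lucky, and write $\mathbb E'[\,\cdot\,]:=\mathbb E[\,\cdot\,\mathbb I_\Lambda]$. Since $\mathbb P(\Lambda^c)\le e^{-\rho n}$,
$$\mathbb E[R_i(T)]\le\sum_{a\ge2}\Delta_a\,\mathbb E'[N^i_{a,T+1}]+Te^{-\rho n}.\tag{5}$$

**Lemma 10** *If $1\le q<\kappa(\theta,\mu_1)$, then $\mathbb E'[X_i^q]=\mathcal O(1)$, uniformly over networks and agents.*

**Proof** Write $\kappa=\kappa(\theta,\mu_1)$ and choose $\eta\in(0,1)$ with $(1-\eta)\kappa>q$. Let $B$ be a sufficiently large constant, let $t$ be a sufficiently large integer, and set $M:=\lceil B\ln t/\eta\rceil$. We bound $\mathbb P(X_i>2t,\Lambda)$.

*Regular agents.* Call agent $j$ *regular* if:

- (a) $\hat\mu^j_1(s)+\sqrt{(1-\eta)C\ln t/s}\ge\theta$ for all $s<B\ln t$;
- (b) $\hat\mu^j_1(s)\ge\theta$ and $\hat\mu^j_a(s)\le\mu_a+\delta$ for all $a\ge2$ and $s\ge B\ln t$.

For a given $s$, let $x=\theta-\sqrt{(1-\eta)C\ln t/s}$. Condition (a) cannot fail at $s$ if $x\le0$. Otherwise, by Chernoff's bound, it fails with probability at most $e^{-s\,\mathrm{kl}(x,\mu_1)}\le t^{-(1-\eta)\kappa}$. By Hoeffding's inequality, (b) fails with probability at most $t^{-\kappa}$ when $B$ is large. An agent is thus irregular with probability at most $(B\ln t+1)\,t^{-(1-\eta)\kappa}$.

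*Passing on the optimal action.* Call $j$ *informed* on episode $u$ if $\tilde N^j_{1,u}\ge M$. An informed agent stays informed. If $j$ is regular and informed on an episode $u\ge t$, then
$$U^j_{1,u}\ge\theta.\tag{6}$$
When $N^j_{1,u}\ge B\ln t$, this follows from (b). Otherwise $N^j_{1,u}/\tilde N^j_{1,u}\le\eta$, and it follows from (a).

If moreover $u\le2t$, any action $a\ge2$ with $N^j_{a,u}\ge M$ has index at most $\mu_a+\delta+\sqrt{C\ln(2t)/M}$. This is less than $\theta$ when $B$ is large. So $j$ makes at most $AM$ sub-optimal plays while informed during $[t,2t]$.

Put $W:=AM+\lceil M^2/\lambda\rceil$. If a regular agent is informed on episode $u\in[t,2t-W]$, it makes at least $M^2/\lambda$ optimal plays before episode $u+W$. Each of its neighbours of degree at most $M$ is then informed on episode $u+W$.

*Finding an informed agent.* Fix a connected set $S\ni i$ of $\min(n,M)$ agents. There are two cases.

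**Case A)** Some agent of $S$ has degree greater than $M$. Let $v$ be such an agent nearest to $i$ within $S$. Except with probability $e^{-\rho^2M/2}$, at least a fraction $\rho/2$ of its neighbours are lucky. Then Eq. 4 gives $\tilde N^v_{1,t}\ge\lambda\rho t/4\ge M$.

**Case B)** All agents of $S$ have degree at most $M$. The probability that $\Lambda$ holds but $S$ contains no lucky agent is at most $e^{-\rho M}$, and is zero if $n\le M$. A lucky agent of $S$ has a neighbour $v\in S$, and Eq. 4 gives $\tilde N^v_{1,t}\ge\lambda t/(2M)\ge M$.

In both cases, $v$ is informed on episode $t$, and is joined to $i$ by a path in $S$ whose agents other than $v$ have degree at most $M$. If all agents of $S$ are regular, then $i$ is informed by episode $t+MW\le2t$. Eq. 6 and (b) then give $X_i\le2t$. For large $B$ we obtain
$$\mathbb P(X_i>2t,\Lambda)\le M(B\ln t+1)\,t^{-(1-\eta)\kappa}+e^{-\rho^2M/2}=\mathcal O\big(t^{-(1-\eta)\kappa}\ln^2t\big).$$
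None of the requirements on $B$ and $t$ involves the network, so the moment bound follows. ∎

### A.2 Copied plays on an arbitrary network

Take $\lambda=1$. Fix $a\ge2$, and write $g=g_a$ and $F_i:=N^i_{a,T+1}$. For an integer $k\ge1$, define
$$w_t(i):=(N^i_{a,t}-k)_+,\qquad w:=w_{T+1},\qquad Y_i:=(X_i-k)_+ .$$

Suppose that $w_t(i)$ increases on an episode $t\le T$. If the play is spontaneous, then $w_{t+1}(i)\le Y_i$. If it is copied, then Eq. 2 and the inequality $Pw_t(i)\ge\tilde N^i_{a,t}-k$ give
$$Pw_t(i)-w_t(i)\ge g^2\big(k+w_t(i)\big)^2/L.\tag{7}$$

For the next two proofs, take $\delta<\Delta_2/2$ and $\theta=\mu_1-\delta$, so that $g=\Delta_a-2\delta$. Lemma 10 applies with $q=3$ and yields
$$\mathbb E'[Y_i]=\mathcal O(k^{-2}),\qquad\mathbb E'[Y_i^2]=\mathcal O(k^{-1}).\tag{8}$$

**Proof of Theorem 1(i)** Take $k=\lceil\sqrt{(1+\delta)L/2}\,/g\rceil$. Consider the energy
$$\mathcal E_t:=\sum_{\text{edges }\{i,j\}}\big(w_t(i)-w_t(j)\big)^2,$$
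which is initially zero. Let $S_t$ be the set of agents whose $w_t$ increases on episode $t$. At most $\sum_{i\in S_t}d_i$ edges leave $S_t$, so expanding the squares gives
$$\mathcal E_{t+1}-\mathcal E_t\le\sum_{i\in S_t}d_i\Big[1-2\big(Pw_t(i)-w_t(i)\big)\Big].$$

For a copied play, the bracket is at most $-\delta$ by Eq. 7. Agent $i$ has at least $w(i)-Y_i$ such increments. For a spontaneous play, the bracket is at most $1+2w_t(i)$. These increments occur at distinct values $w_t(i)\in\{0,\dots,Y_i-1\}$, so their brackets sum to at most $Y_i^2$. Therefore
$$0\le\mathcal E_{T+1}\le\sum_id_i\Big[Y_i^2-\delta\big(w(i)-Y_i\big)\Big].$$

By Eq. 8, the degree-weighted average of $\mathbb E'[w(i)]$ is $o(1)$. Since $F_i\le k+w(i)$, action $a$ contributes at most
$$\frac{\Delta_a}{\Delta_a-2\delta}\sqrt{(1+\delta)L/2}+\mathcal O(1)$$
to the weighted average of Eq. 5. Sum over $a$ and let $\delta\to0$. ∎

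**Proof of Theorem 1(ii)** Take $k=\lceil\sqrt L/g\rceil+1$. At a copied increment, the right side of Eq. 7 is at least
$$\Big(1+\frac{w_{t+1}(i)}{k-1}\Big)^2\ge1+\frac{2w_{t+1}(i)}{k}.$$
Hence $Pw_t(i)\ge(1+2/k)\,w_{t+1}(i)$. Considering the last increment of each agent, and using $w_t\le w$, we get
$$w(i)\le Y_i+\frac k{k+2}\,Pw(i).$$
Apply $\mathbb E'$ and maximize over $i$. This gives $\max_i\mathbb E'[w(i)]\le\frac{k+2}2\max_i\mathbb E'[Y_i]$, which is $o(1)$ by Eq. 8. Thus
$$\mathbb E'[F_i]\le\frac{\sqrt L}{\Delta_a-2\delta}+\mathcal O(1).\tag{9}$$
Substitute in Eq. 5 and let $\delta\to0$. ∎

### A.3 Copied plays on particular networks

Now fix $q\in[1,p)$. By continuity, we can choose $\theta$ so close to $\mu_2$ that $\kappa(\theta,\mu_1)>q$. Take any $\delta$ allowed by Definition 3. Then $\mathbb E'[X_i^q]=\mathcal O(1)$, and Jensen's inequality gives, for every set $Q$ of agents,
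$$\mathbb E'\Big[\max_{j\in Q}X_j\Big]=\mathcal O\big(|Q|^{1/q}\big).\tag{10}$$
We work on $\Lambda$, where all $X_j$ are almost surely finite.

**Proof of Remark 5** The first play taking a count of $a$ above $\max_jX_j$ would be a copied play by an agent with no higher neighbour. This contradicts Eq. 2. So $F_i\le\max_jX_j$, and Eqs. 5 and 10 give the bound. ∎

**Proof of the upper bound in Theorem 6** Let $\Xi:=\frac1n\sum_jX_j^q$, and let $k$ be the least positive integer with $k^{q+1}>L\Xi/(\beta g^2)$. Eq. 7 holds pathwise, so it applies to this random $k$.

We claim that $w_t\le Y$ for all $t\le T+1$. An increment causing a first violation would be copied. Using $Y_j\le X_j^qk^{1-q}$, Eq. 7 would then give
$$\frac{g^2k^2}L\le Pw_t(i)\le\frac1{\beta n}\sum_jY_j\le\frac{\Xi\,k^{1-q}}\beta,$$
contrary to the choice of $k$.

Hence $F_i\le k+X_i$, and Jensen's inequality gives $\mathbb E'[F_i]=\mathcal O(L^{1/(q+1)})$. Use Eq. 5 and let $q\to p$. ∎

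**Proof of the upper bound in Theorem 7** Fix a clique $Q$ of the ring. Call its two agents with an outside neighbour *gates*, and the others *inner agents*. Let $\Phi$ be the sum of the final counts $F_j$ of the two outside neighbours, and put $y:=1+\Phi/(\nu-2)$. By Eq. 9, $\mathbb E'[\Phi]=\mathcal O(\sqrt L)$. Since $p/(p+2)>1/2$, we have $\mathbb E'[y]=\mathcal O(1)$.

Let $h$ be the least integer such that
$$h\ge\max_{j\in Q}X_j\qquad\text{and}\qquad\frac{g^2h^2}L>\frac{2y}{\nu-1}.$$
We show by induction that, up to the horizon, inner counts stay at most $h$ and gate counts stay at most $h+y$. Suppose that all inner counts are at most $h$ before episode $t$.

If the larger gate count is $h+z$ with $z\ge1$, consider the first play that brought a gate to this level. It was copied, so by Eq. 2 the differences between the neighbours' counts and this gate's count had a positive sum. Each inner agent contributed at most $-(z-1)$, the other gate at most $0$, and the outside neighbour at most $\Phi$. Hence $z\le y$.

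An inner agent with count $h$ therefore lags behind its target by at most $2y/(\nu-1)<g^2h^2/L$. By Eq. 2 it does not play $a$ on episode $t\le T$. This completes the induction.

For $i\in Q$, Eq. 10 and Jensen's inequality now give
$$\mathbb E'[F_i]\le\mathbb E'[h+y]=\mathcal O\big(\nu^{1/q}+\sqrt{L/\nu}\big).$$
Substitute the value of $\nu$, use Eq. 5 and let $q\to p$. ∎

### A.4 Discounted target

**Proof of Theorem 8** Use Lemma 10 with $q=1$, the given $\lambda$, and any admissible $\theta$ and $\delta$. If the last play of $a$ by agent $i$ is spontaneous, then $F_i\le X_i$. If it is copied, Eq. 2 gives $F_i-1<\lambda PF(i)$. In both cases $F_i\le X_i+\lambda PF(i)$. Therefore
$$\max_i\mathbb E'[F_i]\le\frac{\max_i\mathbb E'[X_i]}{1-\lambda}=\mathcal O(1),$$
and Eq. 5 concludes the proof. ∎

## Appendix B. Regret lower-bounds

### B.1 Unlucky agents

With probability $((1-\mu_1)\mu_2)^n$, every agent's first reward is $0$ on action 1 and $1$ on action 2. On this event, action 2 has a positive index forever. Action 1 has index zero for everybody as long as nobody replays it, so nobody ever does. Thus
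$$\mathbb E[R_i(T)]\ge\Delta_2(T-1)\big((1-\mu_1)\mu_2\big)^n.\tag{11}$$

The next lemma concerns the bad luck of a single agent. It adapts to Eq. 1 the mechanism identified by Fan and Glynn (2021).

**Lemma 11** *Fix $a\ge2$ and $r>p_a$. For all large $k$ and every agent $j$, there is an event of probability at least $k^{-r}$, determined by the pre-drawn rewards of $j$ alone, on which $N^j_{a,2k+1}\ge k$.*

We call $j$ a *source* when this event occurs. Different agents are sources independently.

**Proof** By the definition of $p_a$, we can choose $\epsilon>0$ and points $x_b\in[0,\mu_a-\epsilon)$, for $b<a$, such that
$$\sum_{b<a}\frac{C\,\mathrm{kl}(x_b,\mu_b)}{(\mu_a-\epsilon-x_b)^2}<r.$$
We may also assume that $3\epsilon\le\mu_a-\mu_b$ for all $b>a$. For $b<a$, put $s_b:=\lfloor C\ln(2k)/(\mu_a-\epsilon-x_b)^2\rfloor+1$. Consider the event that:

- $\hat\mu^j_a(s)\ge\mu_a-\epsilon$ for all $s$;
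- $\hat\mu^j_b(s)\le\mu_b+\epsilon$ for all $s$ and all $b>a$;
- $\hat\mu^j_b(s_b)\le x_b$ for all $b<a$.

The conditions on different actions are independent. The first two have constant positive probability by Eq. 3. By Cramér's theorem, the third has probability $\exp\big(-\sum_{b<a}s_b\,\mathrm{kl}(x_b,\mu_b)+o(\ln k)\big)$. The event thus has probability at least $k^{-r}$ for large $k$.

On this event, the index of $a$ is always at least $\mu_a-\epsilon$. During the first $2k$ episodes, an action $b<a$ with count $s_b$ has a strictly smaller index, so it is played at most $s_b$ times. An action $b>a$ is played at most $1+C\ln(2k)/\epsilon^2$ times. Hence $a$ is played $2k-\mathcal O(\ln k)\ge k$ times. ∎

### B.2 Counts at a typical episode

Fix $a\ge2$, $r>p_a$ and $\delta\in(0,1)$, and let $T$ be large. Let $\tau$ be uniform on the integers in $(T/2,T]$, independently of the rewards, and set $f(j):=N^j_{a,\tau}$. Call agent $j$ *calm* if:

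- it has already played its action of episode $\tau$ at least $L^2$ times;
- $|\hat\mu^j_b(s)-\mu_b|\le\delta$ for all $b$ and all $s\ge L^{1/4}$.

On any run, the first condition fails for at most $A(L^2+1)$ values of $\tau$. Applying Hoeffding's inequality to the second, we find that an agent fails to be calm with probability at most
$$\xi_T=\mathcal O\big(L^2/T+e^{-2\delta^2L^{1/4}}\big).$$
This tends to zero faster than any power of $1/L$.

The action chosen by a calm agent has a bonus of at most $L^{-1/2}$. So the agent's index for $a$ is at most $\min(2,\mu_1+2\delta)$. With $L':=C\ln(T/2)$, every calm agent therefore satisfies
$$L'\Big(\frac1{f(j)}-\frac1{Pf(j)}\Big)\le\begin{cases}4&\text{always},\\(\Delta_a+3\delta)^2&\text{if }f(j)\ge L^{1/4}.\end{cases}\tag{12}$$

Let $(Z_s)_{s\ge0}$ be a simple random walk on $G$ started at $i$, independent of everything else. For $\ell\le n$, let $\zeta$ be the first time at which it has visited $\ell$ distinct agents.

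**Lemma 12** *Let $k$ be large enough for Lemma 11, with $2k+1\le T/2$. Let $\varphi\ge0$ be a deterministic function such that every calm agent $j$ with $f(j)<k$ has $Pf(j)-f(j)\le\varphi(j)$. Then*
$$\mathbb E[N^i_{a,T+1}]\ge k\big(1-e^{-\ell k^{-r}}-\ell\xi_T\big)-\mathbb E\sum_{s<\zeta}\varphi(Z_s).$$

**Proof** Let $\sigma$ be the minimum of $\zeta$ and the first time at which the walk is at an agent that is not calm or has $f\ge k$. The graph is finite and connected, so $\mathbb E[\zeta]<\infty$. Apply optional stopping conditionally on the rewards and $\tau$, and then average:
$$\mathbb E[f(i)]=\mathbb E[f(Z_\sigma)]-\mathbb E\sum_{s<\sigma}(Pf-f)(Z_s)\ge\mathbb E[f(Z_\sigma)]-\mathbb E\sum_{s<\zeta}\varphi(Z_s).$$

If the $\ell$ agents visited by time $\zeta$ are all calm and one of them is a source, then $f(Z_\sigma)\ge k$. Conditionally on the walk, this fails with probability at most $\ell\xi_T+(1-k^{-r})^\ell$. Finally, $N^i_{a,T+1}\ge f(i)$. ∎

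### B.3 Combining the estimates

In each application below, $\ell$ is bounded by a power of $L$, so $\ell\xi_T\to0$.

**Proof of Theorem 4** For each $a\geq 2$, take $r=p_a+\varepsilon$ and
$$k=\Big\lfloor\frac{(1-\delta)\sqrt{L/D}}{\Delta_a+3\delta}\Big\rfloor,\qquad\ell=\big\lfloor(\ln T)^{\bar p/2+\varepsilon}\big\rfloor.$$
Then $\ell\le n$ and $\ell k^{-r}\to\infty$.

Suppose that a calm agent has $f(j)<k$ and $Pf(j)>f(j)$. Counts are integers, so $Pf(j)\ge f(j)+1/D$. The left side of Eq. 12 is then at least $L'/\big(D(f(j)+1)^2\big)$. If $f(j)<L^{1/4}$, this exceeds $4$ for large $T$. Otherwise it is at least $L'/(Dk^2)$, which exceeds $(\Delta_a+3\delta)^2$ for large $T$. Both cases contradict Eq. 12.

Lemma 12 thus applies with $\varphi=0$ and gives $\mathbb E[N^i_{a,T+1}]\ge(1-o(1))k$. Multiply by $\Delta_a$, sum over $a$ and let $\delta\to0$. ∎

For the remaining proofs, take $a=2$ and $r>p$. When $k=o(L)$, the first line of Eq. 12 shows that, for large $T$, a calm agent with $f(j)<k$ has
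$$Pf(j)-f(j)\le\frac{4f(j)^2}{L'-4f(j)}\le\gamma:=\frac{5k^2}L.\tag{13}$$

Set $\ell:=\lceil k^r\rceil\le2k^r$. Before time $\zeta$, a step from an agent of degree at least $2\ell$ reaches a new agent with conditional probability at least $1/2$. Only $\ell-1$ new agents are reached, so
$$\mathbb E\sum_{s<\zeta}\mathbb I\{d_{Z_s}\ge2\ell\}\le2\ell.\tag{14}$$

**Proof of the lower bound in Theorem 6** Take $k=\lfloor(L/80)^{1/(r+1)}\rfloor$. Then $\ell=o(\ln T)$, so all degrees are at least $\beta n\ge2\ell$. Apply Lemma 12 with $\varphi\equiv\gamma$. By Eq. 14, the subtracted term is at most $2\ell\gamma\le20k^{r+2}/L\le k/4$. Hence
$$\mathbb E[N^i_{2,T+1}]\ge k\big(3/4-1/e-o(1)\big).$$
Let $r\to p$. ∎

**Proof of Theorem 1(iii) and of the lower bound in Theorem 7** The second term of the maximum is Eq. 11. For the first, take $k=\lfloor(L/20)^{1/(r+2)}\rfloor$, so that $2\ell\gamma\le1$.

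If $n<\ell$, then $n=o(\ln T)$, and Eq. 11 already gives regret $T^{1-o(1)}$.

Suppose that $n\ge\ell$. The quantity $Pf(j)-f(j)$ is an integer multiple of $1/d_j$. When $d_j<2\ell$ we have $1/d_j>\gamma$, so Eq. 13 improves to $Pf(j)-f(j)\le0$. We may therefore take $\varphi(j)=\gamma\,\mathbb I\{d_j\ge2\ell\}$ in Lemma 12. With Eq. 14, this gives
$$\mathbb E[N^i_{2,T+1}]\ge k\big(1-1/e-o(1)\big)-1.$$
Let $r\to p$. ∎

### B.4 Population size

We justify Remark 9 by the usual two-point argument. Let $\mu'$ agree with $\mu$ except that $\mu_2'\in(\mu_1,1)$. Consider any scheme, possibly sharing all rewards, in which every agent has expected regret at most a constant $K$ at horizon $T$ under both $\mu$ and $\mu'$. Let $H$ be the event that action 2 receives at least half of the $nT$ plays. By Markov's inequality, $\mathbb P_\mu(H)+\mathbb P_{\mu'}(H^c)=\mathcal O(1/T)$.

The relative entropy $\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\mu'})$ equals $\mathrm{kl}(\mu_2,\mu_2')$ times the expected number of plays of action 2 under $\mu$ (Lattimore and Szepesvári, 2020, Lemma 15.1). That number is at most $nK/\Delta_2$. The Bretagnolle–Huber inequality (their Theorem 14.2) gives
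$$\mathbb P_\mu(H)+\mathbb P_{\mu'}(H^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\mu'})}\ge\tfrac12\exp\big(-nK\,\mathrm{kl}(\mu_2,\mu_2')/\Delta_2\big).$$
Hence $n=\Omega(\ln T)$. ∎
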